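\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\bb}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{Wireless Federated Learning against a Multi-Antenna Server:\\ The Optimal Privacy Leakage among All Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seif, Tandon and Li showed that when $K$ users aggregate their gradients over a Gaussian multiple access channel, the privacy leakage per user is $\mathcal{O}(1/\sqrt K)$. Their server has one antenna. We let it listen on $M-1$ further Rayleigh-fading antennas, whose channels the users do not know. The leakage of their scheme then grows by a factor of order $\sqrt M$. We determine the smallest leakage attainable by any non-interactive code, linear or not, whose estimate is computed from the original antenna. At their accuracy and for fixed model dimension, it is
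\[
\Theta\Big(\frac{1}{\sqrt K}+\frac1K\sqrt{\frac{M}{\SNR}}\Big)
\]
for $\log^8K\le M\le(\frac12-a)K$ and $\SNR\ge3/K$, where $a>0$ is any constant. Hence the $1/\sqrt K$ law survives a linear number of antennas at constant SNR, with no shared keys and no extra bandwidth. For $M\ge(1+a)K$, every such code has constant leakage at every power.
\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{mcmahan}, a parameter server (PS) trains a model from gradients that users compute on their own data. Gradients reveal information about that data, so they are perturbed to satisfy differential privacy \cite{dworkroth}. If the PS is untrusted and hears each user separately, each user must add enough noise to protect itself, and accuracy suffers.

Seif, Tandon and Li \cite{stl} observed that a wireless channel changes this. When the users transmit together, the PS hears only a sum, and each user is protected by the noise of all. Their main theorem gives leakage $\mathcal O(1/\sqrt K)$ per user at a gradient error of order $1/K$. Later work showed that receiver noise can replace artificial noise \cite{liusimeone,koda}, and that user sampling lowers the central leakage to $\mathcal O(K^{-3/4})$ at a larger error \cite{sct}. These results assume that the PS has a single antenna, which the users cannot check. Multiple antennas were left as an open direction in \cite{stl}.

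The closest work on that direction is by Liu, Yan and Zhang \cite{lyz}. They show that a curious PS with an array learns more, and they optimize linear transceivers by an alternating algorithm that uses full channel state information (CSI). Liang et al.\ \cite{liang} also allow an array, but they trust the PS and protect the released model. External eavesdroppers have been handled by noise that is correlated across users and sums to zero \cite{liao,massny,nordlund}. Such noise must be generated jointly and kept from the adversary. To our knowledge, none of these works determines how the best leakage scales with the number of antennas, or bounds what nonlinear codes can do.

This leads to the question we study: \textit{If the PS may listen on antennas that the users know nothing about, how small can the leakage be, and how much power does it take?}

\medskip
\noindent\textbf{Main Contributions}: We extend the scheme of \cite{stl} by placing independent noise on the quadrature component, which that scheme leaves empty. The gradient estimate is unchanged. At constant SNR the leakage stays $\mathcal O(1/\sqrt K)$ for $M\le(\frac12-a)K$, and it is within a factor $1+o(1)$ of the single-antenna value for $M=o(K)$ (Theorem~\ref{thm:ach}). Our main technical result is a converse for arbitrary encoders and decoders under an average power constraint (Theorem~\ref{thm:conv}). For fixed dimension, the two bounds give the tradeoff between leakage, accuracy, antennas and power up to constant factors (Theorem~\ref{thm:law}). For $K/2\le M<K$ we have only a high-SNR result (Theorem~\ref{thm:lat}). We also give the resulting convergence rate (Theorem~\ref{thm:sgd}).

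The scheme uses known ideas: artificial noise \cite{goelnegi}, cooperative jamming \cite{heyener}, and alignment by asymmetric complex signaling \cite{cjw}. The converse splits the receiver noise into independent pieces, as in \cite{jha}. Its new step shows that the array can simulate, for each user, a nearly exact Gaussian channel with far less noise than the aggregation channel.

\section{System Model \& Problem Statement}

\noindent\textit{Wireless Channel Model}: There are $K$ single-antenna users and a PS with $M$ antennas. One of these, the \emph{reference antenna}, is the antenna of \cite{stl}. User $k$ knows its gain $h_k\ne0$ to it. If the user sends $x_k(i)$ in channel use $i$, we write $u_k(i)=h_kx_k(i)$. The PS receives
\begin{align}\label{eq:channel}
y(i)=\sum_{k=1}^K u_k(i)+m(i),\qquad
\bb y'(i)=\sum_{k=1}^K \bb a_k u_k(i)+\bb m'(i)\in\C^{M-1}.
\end{align}
Let $\N_\gamma$ denote the centered isotropic Gaussian law with variance $\gamma$ per real dimension. The noises are independent, with $m(i)\sim\N_{\sigma_m^2}$ and $\bb m'(i)\sim\N_{\sigma_e^2}$. We assume $\sigma_m>0$ and $0\le\sigma_e\le\sigma_m$, so the additional antennas may be noiseless.

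The matrix $\bb A=[\bb a_1,\dots,\bb a_K]$ is constant in time. Its columns are independent, with
\[
\bb a_k\sim\CN(0,v_k\bb I),\qquad 1\le v_k\le\kappa .
\]
The PS knows $\bb A$ and the users do not. Over a block of $n$ channel uses we require $\E\|\bb x_k\|^2\le nP_k$. We set
\[
\rho=\min_k|h_k|^2P_k,\qquad \bar\rho=\frac1K\sum_k|h_k|^2P_k,\qquad \SNR=\rho/\sigma_m^2 .
\]
Throughout, $j=\sqrt{-1}$, $\bb e_k$ is a standard basis vector, and $\log$ is the natural logarithm.

\medskip
\noindent\textit{Federated Learning Problem}: The PS minimizes the average $F$ of the users' losses over a closed convex set $\mathcal W\subset\R^d$. In each iteration it broadcasts the current model. User $k$ computes its local gradient $\bb g_k$, with $\|\bb g_k\|\le L$, and the PS estimates $\bar{\bb g}=\frac1K\sum_k\bb g_k$.

\begin{definition}[Scheme]\label{def:scheme}
In a scheme with $n$ channel uses, $\bb u_k\in\C^n$ is an arbitrary function of $\bb g_k$, of public randomness $\omega$, and of the private randomness of user $k$. These random sources are independent of each other, of the data and of the channel. The estimate $\hat{\bb g}$ is an arbitrary function of $\omega$ and $\bb y=(y(1),\dots,y(n))$. The scheme has error at most $D$ if $\E\|\hat{\bb g}-\bar{\bb g}\|^2\le D$ for all gradients.
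\end{definition}

A scheme must therefore be accurate whether or not the additional antennas exist. Privacy must hold against the entire \emph{view} $(\omega,\bb y,\bb y')$. As in \cite{stl}, local differential privacy (LDP) refers to what the PS receives, and two inputs are \emph{neighbors} if they differ at one user.

\begin{definition}[Privacy \cite{dworkroth,drs}]
Fix $\bb A$. A scheme is $(\epsilon,\delta)$-LDP if the laws $Q,Q'$ of the view under any two neighbors satisfy $Q(S)\le e^\epsilon Q'(S)+\delta$ for all events $S$. It has \emph{leakage at most $\mu$} if each such pair is the image of the pair $\N(0,1),\N(\mu,1)$ under a common Markov kernel.
\end{definition}

The second notion is Gaussian differential privacy. With $\Phi$ the standard normal distribution function, it is equivalent \cite{drs} to $(\epsilon,\delta_\mu(\epsilon))$-LDP for all $\epsilon\ge0$, where $\delta_\mu(\epsilon)=\Phi(\frac\mu2-\frac\epsilon\mu)-e^\epsilon\Phi(-\frac\mu2-\frac\epsilon\mu)$. In particular it gives $(\epsilon,\delta)$-LDP with
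\begin{align}\label{eq:eps}
\epsilon=\mu\sqrt{2\log(1.25/\delta)}
\end{align}
whenever this value is below one \cite[Theorem A.1]{dworkroth}.

\medskip
\noindent\textbf{Problem Statement.} Let $\mu^\star$ be the infimum of all $\mu$ for which some scheme with $n=d$ channel uses and error at most $D$ has leakage at most $\mu$, with probability at least $1-K^{-3}$ over $\bb A$. We seek $\mu^\star$ as a function of $K$, $M$, $D$ and $\SNR$.

\section{Main Results \& Discussions}

We describe the scheme and bound its leakage. We then show that no scheme does better, and finish with the convergence of training.

\subsection{FL Transmission Scheme with Quadrature Noise}

In each iteration, user $k$ uses the channel $d$ times and sends $\bb x_k=\bb u_k/h_k$, where
\begin{align}\label{eq:scheme}
\bb u_k=\underbrace{c\,\bb g_k+s_k\bb n_k}_{\textsf{in-phase signal}}+\underbrace{j\,r\,\bb n_k'}_{\textsf{quadrature noise}} .
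\end{align}
Here $\bb n_k,\bb n'_k$ are independent standard Gaussian vectors in $\R^d$. The power constraint holds if $c^2L^2/d+s_k^2+r^2\le|h_k|^2P_k$. The scheme of \cite{stl} has $r=0$ and $c^2L^2=\rho$.

The PS sets $\hat{\bb g}=\re(\bb y)/(Kc)$, which removes the quadrature noise. With $\sigma^2=\sum_ks_k^2+\sigma_m^2$,
\begin{align}\label{eq:est}
\hat{\bb g}\sim\N\Big(\bar{\bb g},\frac Dd\,\bb I\Big),\qquad D=\frac{d\sigma^2}{K^2c^2},\qquad
\mu_0\triangleq\frac{2cL}{\sigma}=\frac{2L\sqrt d}{K\sqrt D}.
\end{align}
Theorem 1 of \cite{stl} is \eqref{eq:eps} with $\mu=\mu_0$, for $M=1$. Its $1/\sqrt K$ regime is $D=\Theta(L^2/K)$.

\subsection{Local Differential Privacy Analysis}

At the additional antennas the users arrive with unrelated phases. The quadrature noise is therefore spread over all $2(M-1)$ real dimensions, and it masks the gradients there.

\begin{theorem}\label{thm:ach}
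Let $r>0$, $\eta\in(0,1)$ and $\Lambda=\log(2K/\eta)$, and suppose $K-2M\ge16\Lambda$. With probability at least $1-\eta$ over $\bb A$, the scheme \eqref{eq:scheme} has leakage at most
\begin{align}\label{eq:ach}
\mu_0\sqrt{1+\frac{16\kappa(M+\Lambda)}{K-2M}\cdot\frac{\sigma^2}{r^2}}
\end{align}
per iteration. For $M=1$ the leakage is at most $\mu_0$.
\end{theorem}

\begin{proof}
Fix a user $k$ and put $\bb f=\bb e_k-(s_1^2,\dots,s_K^2)^T/\sigma^2$. Then $0<\|\bb f\|^2\le2$. Suppose that $\bb z\in\R^K$ satisfies
\begin{align}\label{eq:z}
\bb 1^T\bb z=0,\qquad j\bb A\bb z=\bb A\bb f .
\end{align}
Changing one coordinate of $c\bb g_k$ by $\Delta$ adds $\Delta(1,\bb a_k)$ to the output of that channel use. By \eqref{eq:z}, the same output results if we instead add $\Delta\sigma_m^2/\sigma^2$ to $\re m$ and, for every user $l$, add $\Delta s_l^2/\sigma^2$ to $s_ln_l$ and $\Delta z_l$ to $rn'_l$. In terms of the underlying standard Gaussian variables, this shift has squared length $\Delta^2(\sigma^{-2}+\|\bb z\|^2/r^2)$. The values $\Delta^2$ sum to at most $4c^2L^2$ over the coordinates. So the two views are images, under one map, of two Gaussian vectors with identity covariance whose means are at distance at most
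\[
\mu_0\sqrt{1+\sigma^2\|\bb z\|^2/r^2}.
\]
For $M=1$ take $\bb z=\bb 0$. For $M\ge2$ we need a short solution of \eqref{eq:z}.

Write $\bb A=\bb G\bb S$, where $\bb S=\operatorname{diag}(\sqrt{v_l})$ and $\bb G$ has i.i.d.\ $\CN(0,1)$ entries. Let $W\subset\R^K$ be a fixed subspace of dimension $K-2$ orthogonal to $\bb S^{-1}\bb 1$ and to $\bb S\bb f$. Identify $\C^{M-1}$ with $\R^{2M-2}$. The restriction $\bb B$ of $\sqrt2\,j\bb G$ to $W$ is a standard real Gaussian matrix of size $(2M-2)\times(K-2)$. It is independent of $\bb b=\sqrt2\,\bb G\bb S\bb f\sim\N(0,\|\bb S\bb f\|^2\bb I)$.

Let $\bb z'\in W$ be the shortest solution of $\bb B\bb z'=\bb b$. Then $\bb z=\bb S^{-1}\bb z'$ solves \eqref{eq:z}, and
\[
\|\bb z\|^2\le\|\bb z'\|^2=\bb b^T(\bb B\bb B^T)^{-1}\bb b=\|\bb S\bb f\|^2\,\frac XY\le2\kappa\,\frac XY ,
\]
with $X\sim\chi^2_{2M-2}$ and $Y\sim\chi^2_{K-2M+1}$ \cite[Theorem 3.2.12]{muirhead}. A $\chi^2_q$ variable exceeds $q+2\sqrt{q\Lambda}+2\Lambda$ with probability at most $e^{-\Lambda}$, and falls below $q-2\sqrt{q\Lambda}$ with probability at most $e^{-\Lambda}$ \cite{lm}. Hence $X\le4(M+\Lambda)$ and $Y\ge(K-2M)/2$, except with probability $\eta/K$. A union bound over $k$ completes the proof.
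\end{proof}

\begin{remark}\label{rem:choice}
The law of $\hat{\bb g}$ depends on $c$ and $s_k$ only through $\mu_0$. Following \cite{liusimeone,koda}, we may take $s_k=0$ and $c=\mu_0\sigma_m/(2L)$. If $\mu_0^2\le2d\,\SNR$, this leaves room for $r^2=\rho/2$. That condition holds at every operating point of \cite{stl} with $d\ge2$. The leakage is then at most $\mu_0\sqrt\Pi$, where
\begin{align}\label{eq:Pi}
\Pi=1+\frac{32\kappa(M+\Lambda)}{(K-2M)\,\SNR}.
\end{align}
The users need not know $M$ or $\kappa$ to run this scheme.
\end{remark}

\begin{remark}
The scheme of \cite{stl} loses a factor of order $\sqrt{M}$ for $3\le M\le K$ and fixed $\kappa$, at any power. Let $r=0$, and let $k$ minimize $s_k$, so that $s_k^2\le\sigma^2/K$. Up to a shift that does not depend on $\bb g_k$, the statistic $\re(\bb a_k^*\bb y'(i))/\|\bb a_k\|^2$ equals $c\,g_k(i)$ plus Gaussian noise of variance at most
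\[
s_k^2+\sum_{l\ne k}s_l^2\frac{|\bb a_k^*\bb a_l|^2}{\|\bb a_k\|^4}+\frac{\sigma_e^2}{\|\bb a_k\|^2}.
\]
Since $\E\|\bb a_k\|^{-2}\le1/(M-2)$, this has mean at most $2\kappa\sigma^2/(M-2)$. By Markov's inequality, the leakage is at least $\frac12\mu_0\sqrt{(M-2)/\kappa}$ with probability at least $1/2$. At $M=K/3$, $D=L^2/K$ and constant SNR, this is $\Omega(1)$, whereas $\mu_0\sqrt\Pi=\mathcal O(1/\sqrt K)$.
\end{remark}

\subsection{Optimality among All Schemes}

We state the converse for a weak measure of privacy, so that it covers both notions above. Let $\Hel^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. For a given scheme, let $\zeta$ be the supremum over neighbors of $\Hel^2$ between the two joint laws of $\bb A$ and the view. Suppose the scheme has leakage at most $\mu$, or is $(\epsilon,\delta)$-LDP, with probability at least $1-\eta$ over $\bb A$. Then, respectively,
\begin{align}\label{eq:zeta}
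\zeta\le\mu^2/4+2\eta\qquad\text{or}\qquad\zeta\le\epsilon^2+4\delta+2\eta .
\end{align}
The first bound follows by data processing from $\Hel^2(\N(0,1),\N(\mu,1))=2(1-e^{-\mu^2/8})$. For the second, densities $q\ge q'$ satisfy $\sqrt q-\sqrt{q'}\le\frac\epsilon2\sqrt q+\sqrt{(q-e^\epsilon q')_+}$. Square, integrate, and add the symmetric term.

\begin{theorem}\label{thm:conv}
There is an absolute constant $C$ such that every scheme with $n$ channel uses and error at most $D\in[L^2/K,\,L^2/500]$ satisfies
\begin{align}\label{eq:conv}
\zeta+K^{-3}\ \ge\ \frac{L^2}{CK^2D}\,\min\{K,N\}
\end{align}
for each of the following values of $N$:
\begin{itemize}
\item[(a)] $N=1$;
\item[(b)] $N=\dfrac{M}{n\,(1+\kappa K\bar\rho/\sigma_m^2)}$, if $M\ge C(n+\log K)\log^6K$;
\item[(c)] $N=M-K$, if $M>K$.
\end{itemize}
\end{theorem}

The proof is in Appendix I. Part (a) is the familiar bound for a trusted curator, and parts (b) and (c) give the cost of the antennas. Together with Theorem~\ref{thm:ach} they yield our main result.

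\begin{theorem}\label{thm:law}
Fix $d$, $\kappa$, $a\in(0,\frac12)$ and an upper bound on $\bar\rho/\rho$. Let $K$ be sufficiently large, $\SNR\ge3/K$ and $L^2/K\le D\le L^2/500$. Then, with constants that depend only on the fixed quantities,
\[
\mu^\star=
\begin{cases}
\Theta\Big(\dfrac{L}{K\sqrt D}\sqrt{1+\dfrac{M}{K\,\SNR}}\Big)&\text{if }M\le(\frac12-a)K\text{ and }\max\{M,K\,\SNR\}\ge\log^8K,\\[3ex]
\Theta\Big(\dfrac{L}{\sqrt{KD}}\Big)&\text{if }M\ge(1+a)K .
\end{cases}
\]
\end{theorem}

\begin{proof}
For the first upper bound, use Remark~\ref{rem:choice} with $\eta=K^{-3}$. It is feasible because $\mu_0^2\le4d/K\le2d\,\SNR$. Since $\Lambda\le\max\{M,K\,\SNR\}$ and $K-2M\ge2aK$, we get $\Pi=\mathcal O(1+M/(K\,\SNR))$.

For the second upper bound, take $r=0$, $s_k^2=\sigma_m^2/K$, and $c$ from \eqref{eq:est}. Then $c^2L^2/d+s_k^2\le3\sigma_m^2/K\le\rho$. Even a PS that sees every $\bb u_k$ faces leakage at most $2cL/s_k=\sqrt{2K}\mu_0$.

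For the lower bounds, combine \eqref{eq:zeta} and \eqref{eq:conv}. In the first case, use (a) if $M\le K\,\SNR$. Otherwise $M\ge\log^8K$, and (b) applies with $N=\Theta(M/(K\,\SNR))$. In the second case, use (c). Each time the right side of \eqref{eq:conv} is $\Omega(K^{-2})$, so the terms of order $K^{-3}$ are negligible.
\end{proof}

\begin{remark}
Setting $D=L^2/K$ gives the formula in the abstract. In that range of $M$, leakage $\mathcal O(1/\sqrt K)$ is attainable if and only if $\SNR=\Omega(M/K)$.
\end{remark}

Quadrature noise cannot cover the array once $2(M-1)>K$, because it has only $K$ real dimensions. With enough power, a nonlinear scheme continues to work up to $M=K-1$.

\begin{theorem}\label{thm:lat}
Let $2\le M\le K-1$, $\mu_0>0$ and $\eta\in(0,1)$. If $\SNR$ is large enough, there is a scheme with $d$ channel uses and the following properties. Its estimate is within total variation distance $\eta$ of \eqref{eq:est}. With probability at least $1-\eta$ over $\bb A$, it is $(\epsilon,\ \delta_{(1+\eta)\mu_0}(\epsilon)+(1+e^\epsilon)\eta)$-LDP for all $\epsilon\ge0$.
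\end{theorem}

The proof is in Appendix II. By Theorem~\ref{thm:conv}(c), the range $M\le K-1$ cannot be extended to any range in which $M-K\to\infty$.

\subsection{Convergence Rate of Private FL}

Let the PS run projected gradient descent with the estimates $\hat{\bb g}$ and step size $1/(\lambda t)$ in iteration $t$.

\begin{theorem}\label{thm:sgd}
Suppose $F$ is $\lambda$-strongly convex on $\mathcal W$ with minimizer $\bb w^*$, and $F(\bb w)-F(\bb w^*)\le\frac\beta2\|\bb w-\bb w^*\|^2$ on $\mathcal W$. Let $K-2M\ge16\Lambda$, $\bar\mu>0$ and $T\ge\bar\mu^2/(2d\,\SNR)$. Run the scheme of Remark~\ref{rem:choice} with $\mu_0=\bar\mu/\sqrt{\Pi T}$. With probability at least $1-\eta$ over $\bb A$, the $T$ iterations together have leakage at most $\bar\mu$. For every $\bb A$,
\[
\E[F(\bb w_T)]-F(\bb w^*)\le\frac{2\beta L^2}{\lambda^2}\Big[\frac1T+\frac{4d\,\Pi}{K^2\bar\mu^2}\Big].
\]
\end{theorem}

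\begin{proof}
The condition on $T$ gives $\mu_0^2\le2d\,\SNR$, so the scheme is feasible. The good event in Theorem~\ref{thm:ach} does not depend on the gradients. On it, each iteration has leakage at most $\bar\mu/\sqrt T$, and squared leakages add under adaptive composition \cite{drs}.

For unbiased gradient estimates with second moment at most $G^2$, the expected excess loss is at most $2\beta G^2/(\lambda^2T)$ \cite[Theorem 1]{rss}. As in \cite{stl}, we apply this with $G^2=L^2+D$. By \eqref{eq:est}, $D=4dL^2\Pi T/(K^2\bar\mu^2)$.
\end{proof}

\section{Numerical Example}

We evaluate the formulas above; no simulation is involved. Take $K=1000$, $\SNR=10$, $\kappa=1$, $\eta=10^{-3}$, $\sigma_e=\sigma_m$ and $s_k=0$. Without quadrature noise, user $k$ has leakage exactly $\mu_0\sqrt{1+\|\bb a_k\|^2}$, whose root mean square is $\mu_0\sqrt M$. The table gives the leakage in units of $\mu_0$. Both rows have the same gradient estimate.

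\begin{center}
\begin{tabular}{l|ccc}
& $M=16$ & $M=64$ & $M=256$\\\hline
$r=0$ (root mean square, one user) & 4 & 8 & 16\\
$r^2=\rho/2$ (upper bound $\sqrt\Pi$, all users) & 1.05 & 1.14 & 1.67
\end{tabular}
\end{center}

\section{Conclusion \& Future Directions}

The privacy gain of wireless aggregation does not require a single-antenna server. For $M\le(\frac12-a)K$, unknown antennas multiply the optimal leakage by a factor of order $\sqrt{1+M/(K\,\SNR)}$, under the conditions of Theorem~\ref{thm:law}. Quadrature noise attains this factor and no code improves on it.

Several cases remain open. Theorem~\ref{thm:ach} holds in every dimension, but our two bounds on $\mu^\star$ can differ by a factor of order $d$. We have not determined $\mu^\star$ at moderate SNR for $K/2\le M\le K$. The converse does not cover feedback within an iteration, or estimates that use the additional antennas. Finally, we assume exact phase alignment, as does \cite{stl}. Phase errors would let some quadrature noise into the estimate.

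\section*{Appendix I: Proof of Theorem \ref{thm:conv}}

We use the following standard facts. The function $\Hel$ is a metric. Its square is jointly convex, obeys data processing, and is at most twice the total variation distance. Conditioning on an event that has the same probability under both laws, at least $1/2$, at most doubles $\Hel^2$.

Let $Q^\pm_{k,\omega}$ be the law of $\bb u_k$ given $\omega$ when $\bb g_k=\pm L\bb e_1$. The first lemma shows that in an accurate scheme, some user is exposed when heard alone through weak Gaussian noise.

\begin{lemma}\label{lem:split}
Let $\Omega_0$ be an event determined by $\omega$, with probability at least $1/2$. Suppose that for all $k$,
\begin{align}\label{eq:alone}
\E\big[\Hel^2(Q^+_{k,\omega}*\N_\gamma,\ Q^-_{k,\omega}*\N_\gamma)\,\big|\,\Omega_0\big]\le\zeta' .
\end{align}
Then $\zeta'\ge JL^2/(48K^2D)$ for every integer $J$ with $1\le J\le\min\{K,\sigma_m^2/\gamma\}$. Also, with or without \eqref{eq:alone}, $\zeta\ge L^2/(48K^2D)$.
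\end{lemma}

\begin{proof}
Condition on $\Omega_0$; the error is then at most $2D$. Let $\bb g_k=\chi_kL\bb e_1$, where the $\chi_k$ are independent signs with mean $\theta\in[-\frac12,\frac12]$. Split the users into groups $\mathcal G_1,\dots,\mathcal G_J$ of size at most $2K/J$. Let $\bb Y_i$ be $\sum_{k\in\mathcal G_i}\bb u_k$ plus independent $\N_{\sigma_m^2/J}$ noise. We may take $\bb y=\sum_i\bb Y_i$.

We bound the Fisher information $I(\theta)$ of $(\omega,\bb Y_1,\dots,\bb Y_J)$. Given $\omega$, the $\bb Y_i$ are independent, so their informations add. Let $q$ be the density of $\bb Y_i$ given $\omega$, and let $q_k^\pm$ be its density given also $\chi_k=\pm1$. Then $\partial_\theta q=\sum_{k\in\mathcal G_i}(q_k^+-q_k^-)/2$ and $q\ge(q_k^++q_k^-)/4$. By Cauchy--Schwarz,
\[
\int\frac{(\partial_\theta q)^2}{q}\le|\mathcal G_i|\sum_{k\in\mathcal G_i}\int\frac{(q_k^+-q_k^-)^2}{q_k^++q_k^-}\le\frac{4K}{J}\sum_{k\in\mathcal G_i}\Hel^2(q_k^+,q_k^-).
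\]
Since $\gamma\le\sigma_m^2/J$, the density $q_k^\pm$ is the convolution of $Q^\pm_{k,\omega}*\N_\gamma$ with a law that does not depend on the sign. Averaging over $\omega$ and summing over $i$ gives $I(\theta)\le4K^2\zeta'/J$.

The first coordinate of $\hat{\bb g}/L$ estimates $\theta$ with mean squared error at most $4D/L^2+2/K\le6D/L^2$. Take the prior density $2\cos^2(\pi\theta)$, whose Fisher information is $4\pi^2$. By the van Trees inequality \cite{gill}, the Bayes risk is at least $1/(\sup_\theta I(\theta)+4\pi^2)$. Therefore
\[
\frac{4K^2\zeta'}{J}\ge\frac{L^2}{6D}-4\pi^2\ge\frac{L^2}{12D}.
\]
For the last claim, take $J=1$ and do not condition. Then $\bb Y_1=\bb y$, and $\E\,\Hel^2(q_k^+,q_k^-)\le\zeta$ by convexity and data processing.
\end{proof}

To apply Lemma~\ref{lem:split}, the PS must turn the interference from the other users into Gaussian noise. By Cram\'er's theorem, adding an independent vector cannot make a non-Gaussian vector exactly Gaussian. That theorem is known to be only weakly stable \cite{linnik}. We need the following dimension-free approximation.

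\begin{lemma}\label{lem:complete}
Let $\boldsymbol\xi$ be a random vector in a Euclidean space with $\|\boldsymbol\xi\|\le b$, where $b>0$. Let $p\ge2$ be an integer and $\gamma=16p^2b^2$. There is an independent random vector $\boldsymbol\xi'$ such that $\boldsymbol\xi+\boldsymbol\xi'$ is within total variation distance $2^{1-p}$ of $\N_\gamma$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $\boldsymbol\xi$, let $\iota$ be the point mass at the origin, and let $\phi_s$ be the density of $\N_s$. Put $s=\gamma/p$. Then $\phi_s*(\iota-\nu)=f\phi_s$, where
\[
f(\bb x)=\E\Big[1-\exp\Big(\frac{\langle\boldsymbol\xi,\bb x\rangle}{s}-\frac{\|\boldsymbol\xi\|^2}{2s}\Big)\Big].
\]
The Ornstein--Uhlenbeck operator with correlation $(p-1)^{-1/2}$ is a contraction from $L^2$ to $L^p$ of Gaussian measure \cite{nelson}. For standard normal $Z$, this gives $\|e^{\vartheta Z-\vartheta^2/2}-1\|_p\le(e^{(p-1)\vartheta^2}-1)^{1/2}$. Here $\vartheta^2=\|\boldsymbol\xi\|^2/s\le1/(16p)$. Minkowski's inequality then gives $\|f\|_{L^p(\phi_s)}\le(e^{1/16}-1)^{1/2}<1/3$.

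Let $\bb X_1,\dots,\bb X_p$ be independent with law $\N_s$. Since $\phi_\gamma=\phi_s^{*p}$, for $1\le i\le p$ we have
\[
\phi_\gamma*(\iota-\nu)^{*i}=f_i\phi_\gamma,\qquad
f_i(\bb x)=\E\big[f(\bb X_1)\cdots f(\bb X_i)\,\big|\,\bb X_1+\dots+\bb X_p=\bb x\big].
\]
By Jensen's inequality and independence, $\|f_i\|_{L^p(\phi_\gamma)}\le3^{-i}$.

Put $g=\sum_{i=1}^{p-1}f_i$ and $\psi=(1+g)\phi_\gamma$. Then $\int\psi=1$ and $\|g\|_{L^p(\phi_\gamma)}\le1/2$. The geometric sum telescopes to $\nu*\psi=(1-f_p)\phi_\gamma$. The negative part of $\psi$ has mass at most $\int_{|g|>1}|g|\phi_\gamma\le\int|g|^p\phi_\gamma\le2^{-p}$. Let $\boldsymbol\xi'$ have density $\psi'=\psi_+/\int\psi_+$. Then $\|\psi'-\psi\|_1\le2\cdot2^{-p}$, and so $\|\nu*\psi'-\phi_\gamma\|_1\le2\cdot2^{-p}+3^{-p}$.
\end{proof}

We now prove the theorem. Part (a) is the last claim of Lemma~\ref{lem:split}. For (b) and (c), it suffices to establish \eqref{eq:alone} with $\zeta'\le8\zeta+K^{-3}$ and $\sigma_m^2/\gamma\ge N/48$. Indeed, if $\sigma_m^2/\gamma\ge1$ we apply Lemma~\ref{lem:split} with the largest admissible $J$, and otherwise we use (a).

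\medskip
\noindent\textit{Part (c).} The PS projects $\bb y'(i)$ onto the orthogonal complement of the vectors $\bb a_l$, $l\ne k$. The projection of $\bb a_k$ has squared norm $v_k$ times a Gamma variable of shape $M-K$. This is at least $(M-K)/2$ with probability at least $1/2$. On that event the PS obtains $\bb u_k$ plus isotropic Gaussian noise of variance at most $\gamma=2\sigma_m^2/(M-K)$. It can add noise to make the variance exactly $\gamma$. So \eqref{eq:alone} holds with $\zeta'=2\zeta$ and $\Omega_0$ the whole space.

\medskip
\noindent\textit{Part (b).} Put
\[
p=\lceil4\log_2K\rceil,\qquad\alpha=\frac1{384p^3},\qquad B=2n(\kappa K\bar\rho+\sigma_m^2),\qquad\gamma=\frac{12B}{M-1}.
\]
Then $\sigma_m^2/\gamma\ge N/48$. Let $\Omega_0$ be the set of $\omega$ for which $\E[\sum_l\|\bb u_l\|^2\mid\omega]\le2nK\bar\rho$ when every gradient equals $L\bb e_1$. By Markov's inequality, $\Pr(\Omega_0)\ge1/2$.

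Fix $k$ and condition on some $\omega\in\Omega_0$. Let $\bb g_l=L\bb e_1$ for $l\neq k$, and let $\bb g_k=\pm L\bb e_1$. Write $\Hel_\omega$ for the Hellinger distance between the two resulting laws of $(\bb A,\bb y,\bb y')$. Then $\E[\Hel_\omega^2\mid\Omega_0]\le2\zeta$.

\smallskip
\noindent\textit{Step 1: isolating user $k$.} The PS applies to the additional antennas a unitary matrix that depends only on $\bb a_k$ and maps it to $\|\bb a_k\|\bb e_1$. The $M-1$ outputs, each a vector in $\C^n$, are
\[
\|\bb a_k\|\bb u_k+\bb r_1,\qquad\bb r_2,\ \dots,\ \bb r_{M-1}.
\]
The other columns of $\bb A$ and the noise are unitarily invariant. Hence, given $\bb a_k$ and all transmitted signals, the $\bb r_i$ are i.i.d.\ $\CN(0,\boldsymbol\Sigma)$, where
\[
\boldsymbol\Sigma=\sum_{l\ne k}v_l\bb u_l\bb u_l^*+2\sigma_e^2\bb I,\qquad\E\tr\boldsymbol\Sigma\le B .
\]
Let $\mathcal S=(\bb a_k,\bb r_2,\dots,\bb r_{M-1})$, which the PS knows. The pair $(\mathcal S,\bb r_1)$ is independent of $\bb u_k$ and has the same law for both signs.

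\smallskip
\noindent\textit{Step 2: learning the interference.} The PS forms $\hat{\boldsymbol\Sigma}=\frac1{M-2}\sum_{i\ge2}\bb r_i\bb r_i^*$. There is an absolute constant $C_1$ such that $C_1(n+p)/\alpha^2$ Gaussian samples give
\begin{align}\label{eq:cov}
(1-\alpha)\boldsymbol\Sigma\preceq\hat{\boldsymbol\Sigma}\preceq(1+\alpha)\boldsymbol\Sigma
\end{align}
with probability at least $1-2e^{-p}$. This is \cite[Theorem 4.6.1]{vershynin}, applied in $\R^{2n}$. Our assumption on $M$ provides that many samples. Define
\[
\mathcal T=\big\{\tr\hat{\boldsymbol\Sigma}\le4B,\ \ \|\bb a_k\|^2\ge(M-1)/4\big\}.
\]
This event is determined by $\mathcal S$. By the inequalities of Markov and Chebyshev, $\Pr(\mathcal T)\ge1/2$.

\smallskip
\noindent\textit{Step 3: splitting the interference.} Under \eqref{eq:cov}, the matrix $\boldsymbol\Delta=\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}/(1+\alpha)$ satisfies $0\preceq\boldsymbol\Delta\preceq3\alpha\hat{\boldsymbol\Sigma}$. Given $(\mathcal S,\boldsymbol\Sigma)$, we can then write $\bb r_1=\bb r_0+\boldsymbol\xi$ with independent terms
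\[
\bb r_0\sim\CN\big(0,\hat{\boldsymbol\Sigma}/(1+\alpha)\big),\qquad\boldsymbol\xi\sim\CN(0,\boldsymbol\Delta).
\]
If $\boldsymbol\Delta\ne0$, the ratio $\|\boldsymbol\xi\|^2/\tr\boldsymbol\Delta$ is a convex combination of unit exponential variables. By Jensen's inequality, $\E\exp(\|\boldsymbol\xi\|^2/(2\tr\boldsymbol\Delta))\le2$. On $\mathcal T$ we have $\tr\boldsymbol\Delta\le12\alpha B$, so $\|\boldsymbol\xi\|^2\le b^2\triangleq24p\alpha B$ except with probability $2e^{-p}$.

When \eqref{eq:cov} fails, draw $\bb r_0$ from the same law as above. Set $\boldsymbol\xi=0$ whenever \eqref{eq:cov} or the bound $\|\boldsymbol\xi\|\le b$ fails. The law of $\bb r_0$ given $(\mathcal S,\boldsymbol\Sigma,\boldsymbol\xi)$ depends only on $\mathcal S$, so $\bb r_0$ and $\boldsymbol\xi$ are independent given $\mathcal S$ alone. Moreover $\Pr(\bb r_1\ne\bb r_0+\boldsymbol\xi\mid\mathcal T)\le8e^{-p}$.

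\smallskip
\noindent\textit{Step 4: making the interference Gaussian.} On $\mathcal T$, the PS adds two independent vectors to its first output. Their laws depend on $\mathcal S$ and $\omega$, but not on the sign of $\bb g_k$.
\begin{itemize}
\item The first has law $\CN(0,4B\bb I-\hat{\boldsymbol\Sigma}/(1+\alpha))$. It completes $\bb r_0$ to $\N_{2B}$.
\item The second comes from Lemma~\ref{lem:complete}, applied to the law of $\boldsymbol\xi$ given $\mathcal S$. Since $16p^2b^2=B$, it completes $\boldsymbol\xi$ to within $2^{1-p}$ of $\N_B$.
\end{itemize}
The PS then divides by $\|\bb a_k\|$. As $3B/\|\bb a_k\|^2\le\gamma$, it can add Gaussian noise of variance $\gamma-3B/\|\bb a_k\|^2$. Conditionally on $\mathcal T$, the result is $\bb u_k$ plus independent noise whose law is within $8e^{-p}+2^{1-p}\le10K^{-4}$ of $\N_\gamma$ in total variation.

Conditioning on $\mathcal T$, data processing and the triangle inequality now give
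\[
\Hel(Q^+_{k,\omega}*\N_\gamma,\ Q^-_{k,\omega}*\N_\gamma)\le\sqrt2\,\Hel_\omega+2\sqrt{20K^{-4}} .
\]
Square and average over $\Omega_0$. This proves \eqref{eq:alone} with $\zeta'=8\zeta+160K^{-4}$. The range of $D$ forces $K\ge500$, so $\zeta'\le8\zeta+K^{-3}$. \qed

\section*{Appendix II: Proof of Theorem \ref{thm:lat}}

The users add independent lattice noise. We show that at the array it is nearly indistinguishable from zero-sum Gaussian noise of the kind used in \cite{liao,massny}. Lattice noise has been used for secrecy in \cite{heyener,vkt}, and the smoothing argument is in the style of discrete Gaussian leftover hash lemmas \cite{aghs,ar}.

\smallskip
\noindent\textit{Scheme.} Put $\sigma^2=2\sigma_m^2$ and $c=\mu_0\sigma/(2L)$. In channel use $i$, let $u_k(i)=c\,g_k(i)+\tau(\ell_k+n_k)$, with fresh independent noise. Here $\ell_k\in\mathbb Z[j]$ has probabilities proportional to $e^{-|\ell|^2/(2R^2)}$, and $n_k\in\C$ has law $\N_{s^2}$ with $s^2=\sigma_m^2/(K\tau^2)$.

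Modulo $\tau$, the vector $\re\bb y$ equals $cK\bar{\bb g}$ plus $\N_{\sigma^2}$ noise. The PS reduces each coordinate to $[-\tau/2,\tau/2)$ and divides by $Kc$. Fix $\tau$ so large that, for all gradients, no coordinate wraps around except with probability $\eta$. This proves the claim on the estimate. The power is finite for each $R$, so it remains to prove privacy for large $R$.

\smallskip
\noindent\textit{Smoothing.} Let $\bb X=(\ell_k+n_k)_{k\le K}$, $V=R^2+s^2$ and $\varrho^2=R^2s^2/V$. Completing the square and applying Poisson summation shows that $\bb X$ has density
\[
Z^{-1}\phi_V(\bb x)\sum_{\bb q\in\mathbb Z[j]^K}e^{-2\pi^2\varrho^2\|\bb q\|^2}\cos\Big(\frac{2\pi R^2}{V}\re\bb q^*\bb x\Big),\qquad Z=\sum_{\bb q}e^{-2\pi^2R^2\|\bb q\|^2}\ge1 .
\]
Let $U=\C\bb 1+\operatorname{range}(\bb A^*)$, with orthogonal projector $\bb P$. The view depends on $\bb X$ only through $\bb P\bb X$. Integrate the density over $U^\perp$ and use $\varrho^2+R^4/V=R^2$. The density of $\bb P\bb X$ on $U$ then has the same form, with the coefficient of $\bb q$ replaced by
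\[
\exp\big(-2\pi^2(\varrho^2\|\bb P\bb q\|^2+R^2\|\bb q-\bb P\bb q\|^2)\big).
\]
Let $\Xi$ be the sum of these coefficients over $\bb q\notin\C\bb 1$.

Write $\bb x\in U$ as $\bb x_0+\bb x_1$, with $\bb x_0\in\C\bb 1$ and $\bb x_1\perp\bb 1$. The terms with $\bb q\in\C\bb 1$ depend only on $\bb x_0$. So the density is $Z^{-1}\phi_V(\bb x_0)\phi_V(\bb x_1)(f(\bb x_0)+e(\bb x))$ for some $f$ and some $e$ with $|e|\le\Xi$. Replace $e$ by its Gaussian average over $\bb x_1$. This preserves the marginal of $\bb x_0$ and changes the law by at most $\Xi$ in total variation. The new law is that of $\bb P\tilde{\bb X}$, where
\[
\tilde{\bb X}=\frac{\bb 1^T\bb X}{K}\,\bb 1+\bb X^\circ
\]
and $\bb X^\circ$ is an independent $\N_V$ vector in $\bb 1^\perp$.

\smallskip
\noindent\textit{Privacy.} Suppose first that the noise is $\tilde{\bb X}$, and condition on $\sum_k\ell_k$. Almost surely $\dim U=M$, so there is $\bb z_k\in\C^K$ with $\bb 1^T\bb z_k=0$ and $\bb A\bb z_k=\bb a_k-\bb A\bb 1/(2K)$. Changing $c\,g_k(i)$ by $\Delta$ has the same effect as adding $\Delta/2$ to $\tau\sum_ln_l$, adding $\Delta/2$ to $m(i)$, and adding $\Delta\bb z_k$ to $\tau\bb X^\circ$. As in Theorem~\ref{thm:ach}, the leakage is at most
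\[
\mu_R=\mu_0\Big(1+\frac{\sigma^2\max_k\|\bb z_k\|^2}{\tau^2R^2}\Big)^{1/2}.
\]
The true view is within $d\,\Xi$ of this one in total variation, for all gradients. So the scheme is $(\epsilon,\ \delta_{\mu_R}(\epsilon)+(1+e^\epsilon)d\,\Xi)$-LDP for all $\epsilon\ge0$.

Since $M<K$, each fixed $\bb q\notin\C\bb 1$ lies outside $U$ almost surely. There are countably many $\bb q$, so almost surely every term of $\Xi$ tends to zero as $R\to\infty$. For $R\ge s$ the terms are bounded by the summable sequence $e^{-\pi^2s^2\|\bb q\|^2}$. Hence $\Xi\to0$ and $\mu_R\to\mu_0$ almost surely. For a large enough deterministic $R$, both $d\,\Xi\le\eta$ and $\mu_R\le(1+\eta)\mu_0$ hold with probability at least $1-\eta$. \qed

\end{document}
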